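# One Equation Is Enough: A Short Proof That Pair Calibration Is Second-Order Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic prediction does not say how much of its spread comes from noise in the data and how much from the model's ignorance. Johnson, Tarlow, Duvenaud and Maddison (2024) showed that two independent responses per input separate the two. Their main theorem puts calibrated predictors of pairs in bijection with *second-order calibrated* predictors, which report the mean and covariance of the true conditional distribution. The original proof checks the forward map, builds a map in the opposite direction, checks that map, and composes the two. We prove the full theorem with a single one-line calculation. Both classes of predictors are indexed by the same grouping functions, so the forward calculation already gives existence and uniqueness. The same calculation also yields the accompanying bounds on approximation error and hallucination rate.

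## 1. Introduction

Suppose a model predicts that an expert will answer "yes" to a question with probability one half. Before acting on this, we would like to know whether experts really are divided, or whether they mostly agree and the model cannot tell on what. Single answers look alike in the two cases. Pairs of answers do not: two independent experts match half of the time in the first case, and most of the time in the second.

Johnson et al. (2024, Theorem 3.2) turned this observation into an exact equivalence. The dependence that a calibrated model predicts between two responses equals the covariance of the true response probabilities over the inputs that the model groups together. Conversely, every correct report of such a mean and covariance comes from exactly one calibrated model of pairs. This theorem is the basis of their method for training models to report what they do not know.

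In this note, we show that the converse needs no argument of its own. The idea is that a calibrated predictor has no freedom left once it has decided which inputs to group together. We can therefore start from the grouping, write down the one predictor of each kind that it determines, and compare the two. Specifically:

- We prove the equivalence, including existence and uniqueness, from one equation (Theorem 3.2, proved in Appendix A.1). The input distribution, the true conditional and the grouping function are arbitrary, and the response space may be infinite.
- We identify the steps of the original proof that this removes (Appendix A.2). That proof is already elementary and uses the same moment identity, so the gain is a shorter argument with fewer things to verify.
- We derive the error and hallucination bounds for calibrated pair predictors together, from two conditional moments (Corollary 4.1).

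## 2. Calibrated Models Are Determined By How They Group Inputs

We use the setting and definitions of Johnson et al. (2024). An input $X\in\mathcal X$ is drawn from an arbitrary distribution. A response $Y$ in a discrete (finite or countable) set $\mathcal Y$ is then drawn from the true conditional $p(\cdot\mid X)$. We write $\mathbf p=p(\cdot\mid X)$ for this random probability vector.

Vectors and matrices are indexed by $\mathcal Y$, expectations are taken entrywise, and $uv^\top$ has entries $u_yv_{y'}$. All functions are measurable. Predictors that agree almost surely are identified, and we usually suppress their argument.

### 2.1. A Grouping Fixes The Predicted Distribution

A *grouping function* is any function $\Phi$ on $\mathcal X$. Its level sets are the sets of inputs that a model treats alike.

**Definition 2.1.** A predictor of a discrete outcome $T$ is **(first-order) calibrated** if, for some grouping function $\Phi$, its output at $x$ is the conditional distribution of $T$ given $\Phi(X)=\Phi(x)$.

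For $T=Y$, the calibrated predictors are therefore the functions
$$
\mu_\Phi=\operatorname{Law}\big(Y\mid\Phi(X)\big)=\mathbb E[\mathbf p\mid\Phi(X)].
$$

### 2.2. The Same Grouping Fixes The Epistemic Covariance

The mean $\mu_\Phi$ does not reveal how much $\mathbf p$ varies within a group. That variation is measured by
$$
\Sigma_\Phi=\operatorname{Cov}\big(\mathbf p,\mathbf p\mid\Phi(X)\big),
$$
which exists because the entries of $\mathbf p$ lie in $[0,1]$.

**Definition 2.2.** A predictor $\hat p$ and a covariance estimator $\hat\Sigma$ are **second-order calibrated** if $(\hat p,\hat\Sigma)=(\mu_\Phi,\Sigma_\Phi)$ for some grouping function $\Phi$.

## 3. The Whole Bijection From One Equation

Now draw two responses $Y_1,Y_2$ independently from $p(\cdot\mid X)$. A *pair predictor* $q$ assigns to each input a distribution on $\mathcal Y\times\mathcal Y$, viewed as a matrix. By Definition 2.1 with $T=(Y_1,Y_2)$, the calibrated pair predictors are exactly the functions
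$$
Q_\Phi=\operatorname{Law}\big(Y_1,Y_2\mid\Phi(X)\big).
$$

**Definition 3.1.** If $q$ has marginals $q_1$ and $q_2$, its **pair covariance** is $q-q_1q_2^\top$. We collect the first marginal and the pair covariance as
$$
F(q)=\big(q_1,\;q-q_1q_2^\top\big).
$$

**Theorem 3.2** (Johnson et al., 2024). *If $q$ is a calibrated pair predictor, then $F(q)$ is second-order calibrated. Conversely, each second-order calibrated $(\hat p,\hat\Sigma)$ equals $F(q)$ for exactly one calibrated pair predictor $q$.*

The proof, given in Appendix A.1, rests on the equation
$$
Q_\Phi=\mu_\Phi\mu_\Phi^\top+\Sigma_\Phi .
$$
For an illustration, modeled on the coin example of Johnson et al., take a group of questions for which the probability of "yes" is equally likely to be $0.1$ or $0.9$. The equation then reads
$$
\begin{pmatrix}0.41&0.09\\0.09&0.41\end{pmatrix}
=\begin{pmatrix}0.25&0.25\\0.25&0.25\end{pmatrix}
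+\begin{pmatrix}0.16&-0.16\\-0.16&0.16\end{pmatrix}.
$$
The table on the left determines the first term on the right through its marginals, and hence the second term too. The two terms determine the table by addition. Neither step requires knowing which questions are in the group.

## 4. Bounding Errors With The Diagonal

The diagonal of a calibrated pair predictor holds the second moments of the true probabilities. These are enough to bound the error on a response that the model selects.

Let $\tilde Y$ be such a response, and let $A$ be an event of positive probability, such as the event that a decoder agrees to answer. Put
$$
W=p(\tilde Y\mid X),\qquad a=q_1(\tilde Y\mid X),\qquad b=q(\tilde Y,\tilde Y\mid X).
$$
The *cheat-corrected* variance and confidence of Johnson et al. are $V=b-a^2$ and $C=a^2/b$, with $C=0$ when $b=0$.

**Corollary 4.1** (cf. Johnson et al., 2024, Theorems 4.2 and 4.5). *Suppose that $q$ is calibrated and that $(\tilde Y,\mathbf 1_A)$ is conditionally independent of $X$ given the output $q(X)$. Then, for $0<\beta<1$,*

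1. $\mathbb E[(W-a)^2\mid A]=\mathbb E[V\mid A]$,
2. $P\big(|W-a|>\sqrt{V/\beta}\;\big|\;A\big)\le\beta$,
3. $P(W=0\mid A)\le 1-\mathbb E[C\mid A]$.

Part 3 bounds the rate of statistical hallucinations, meaning responses that the true process would never give. The original version of part 2 has "$\ge$" inside the probability. That form is valid where $V>0$, but a perfect predictor has $W=a$ and $V=0$, so the strict inequality is needed in general.

## 5. Related Work

**The original equivalence.** The definitions and results above are due to Johnson et al. (2024), and their proof is the closest to ours. It contains the moment identity, uses $\hat p\hat p^\top+\hat\Sigma$ as the inverse map, and notes that both directions preserve the grouping function. Our contribution is to make the grouping function the starting point, which lets one calculation do the work of both directions. We know of no shorter proof of the full statement.

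**Calibration with repeated labels.** Ahdritz et al. (2024) extend pair prediction to $k$ independent labels from a finite set. They show that approximate $k$th-order calibration gives estimates of the first $k$ moments of $\mathbf p$ within each group. For binary labels, Ciosek et al. (2026) define second-order calibration error through the first two moments, and pass between second moment and variance by the scalar form of the identity used here. Both papers address quantitative questions that we do not consider.

**Calibration of properties.** Jung et al. (2021) study calibrated prediction of the moments of an observed label. Derr et al. (2025) show that calibration passes from distributions to their properties, and from a property to functions of it, which is the pattern behind the forward half of Theorem 3.2. Changing a report by an invertible transformation is familiar in elicitation as the revelation principle (Osband, 1985; Gneiting, 2011). Our proof does not invoke these results.

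**Classical moment arguments.** The fact that the joint law of conditionally i.i.d. draws records the moments of their random distribution is basic to the theory of exchangeability (de Finetti, 1937). Our proof of the hallucination bound is the standard second moment method. It uses Cauchy–Schwarz where Johnson et al. use Cantelli's inequality.

## 6. Discussion

Pair calibration and second-order calibration describe the same two moments of $\mathbf p$ within a group, one in raw form and the other in centered form. Once predictors are indexed by their groupings, this observation is the entire proof. Like the original theorem, the argument concerns exact calibration and conditionally independent responses. It does not say how close a trained model will come to being calibrated.

## Appendix A. Proofs And Comparison With The Original Argument

### A.1. Proof Of The Equivalence

**Theorem 3.2** (restated). *If $q$ is a calibrated pair predictor, then $F(q)$ is second-order calibrated. Conversely, each second-order calibrated $(\hat p,\hat\Sigma)$ equals $F(q)$ for exactly one calibrated pair predictor $q$.*

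*Proof.* Fix $\Phi$. Both marginals of $Q_\Phi$ are $\mu_\Phi$, since each $(X,Y_i)$ is distributed as $(X,Y)$. Given $X$, the pair $(Y_1,Y_2)$ has law $\mathbf p\mathbf p^\top$, so
$$
Q_\Phi=\mathbb E\big[\mathbf p\mathbf p^\top\mid\Phi(X)\big]=\mu_\Phi\mu_\Phi^\top+\Sigma_\Phi. \tag{1}
$$
Hence $F(Q_\Phi)=(\mu_\Phi,\Sigma_\Phi)$. As $\Phi$ varies, $Q_\Phi$ runs over all calibrated pair predictors and $(\mu_\Phi,\Sigma_\Phi)$ runs over all second-order calibrated predictors, so $F$ maps the first set onto the second. It is one-to-one there because (1) recovers $Q_\Phi$ from $F(Q_\Phi)$ alone. ∎

The two equalities in (1) are the tower property and the formula $\mathbb E[UU']=\mathbb E[U]\,\mathbb E[U']+\operatorname{Cov}(U,U')$, applied conditionally to two bounded entries of $\mathbf p$. The uniqueness holds across different groupings: if $(\mu_\Phi,\Sigma_\Phi)=(\mu_\Psi,\Sigma_\Psi)$, then (1) gives $Q_\Phi=Q_\Psi$.

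The definitions can also be read at every $x$, with a fixed conditional distribution of $X$ on each group. In that case (1) holds on each group, and the same proof gives the theorem with no exceptional null sets.

### A.2. Which Steps Have Been Removed?

The table follows the proof in Appendix D.2 of Johnson et al. (2024). Here $G(\hat p,\hat\Sigma)=\hat p\hat p^\top+\hat\Sigma$ denotes their candidate inverse.

| Step in the original proof | In Appendix A.1 |
|---|---|
| Expand the covariance in terms of pair probabilities | Equation (1) |
| Find the marginal by exchanging a sum and an expectation | Read off from the conditional law |
| Calculate the pair covariance of a calibrated predictor | Equation (1), with no new calculation |
| Introduce $G$ and verify that its values are calibrated pair predictors | Removed, since the preimage $Q_\Phi$ is calibrated by definition |
| Calculate that $G\circ F$ is the identity | Equation (1), with no new calculation |
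| Know that $F\circ G$ is the identity (needed for existence, and left implicit there) | Removed, since the common index $\Phi$ gives surjectivity |

### A.3. Proof Of The Error Bounds

*Proof of Corollary 4.1.* Write $q=Q_\Phi$. By Appendix A.1,
$$
\mathbb E[\mathbf p\mid\Phi(X)]=q_1(X),\qquad \mathbb E[\mathbf p\mathbf p^\top\mid\Phi(X)]=q(X).
$$
Both right-hand sides are functions of $q(X)$, which is itself a function of $\Phi(X)$. By the tower property, the identities remain true when we condition on $q(X)$ instead. By the conditional independence assumption, they also remain true when we condition on $\mathcal G=\sigma(q(X),\tilde Y,\mathbf 1_A)$.

Multiply entry $y$ of the first identity and entry $(y,y)$ of the second by the $\mathcal G$-measurable indicator $\mathbf 1\{\tilde Y=y\}$. Summing these nonnegative terms over $y$ gives
$$
\mathbb E[W\mid\mathcal G]=a,\qquad \mathbb E[W^2\mid\mathcal G]=b .
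$$
Since $A\in\mathcal G$, it suffices to prove each part conditionally on $\mathcal G$ and then average over $A$.

1. Expanding the square gives $\mathbb E[(W-a)^2\mid\mathcal G]=b-a^2=V$.
2. Where $V>0$, Markov's inequality gives $P\big((W-a)^2\ge V/\beta\mid\mathcal G\big)\le\beta$. Where $V=0$, we have $W=a$ almost surely, so the event $|W-a|>0$ has conditional probability zero.
3. By Cauchy–Schwarz,
$$
a^2=\mathbb E\big[W\,\mathbf 1\{W>0\}\mid\mathcal G\big]^2\le b\,P(W>0\mid\mathcal G).
$$
Thus $P(W=0\mid\mathcal G)\le 1-C$ where $b>0$. Where $b=0$, the bound is trivial because $C=0$. ∎
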